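# THE VALUE OF THE COIN-TOSSING GAME AS A FUNCTION OF THE BIAS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

A coin with probability $p$ of heads is tossed repeatedly. We may stop after any toss, and are then paid the proportion of heads obtained so far. This paper concerns the way in which the best expected reward depends on $p$.

To be precise, let $H_n$ be the number of heads in $n$ tosses and let $a<1$ be a real number, the *head start*. Put
$$v(p)=\sup_t E_p\,\frac{a+H_t}{t},\qquad a^+<p<1,$$
the supremum being over stopping rules $t\ge 1$. The classical game is $a=0$. The restriction $p>a$ excludes head starts so large that one always stops at once. For $a=0$, Siegmund ([16], Example 8) proved that $v$ is increasing and continuous. We ask:

(a) Is $v$ differentiable?

(b) Has it a second derivative almost everywhere, as a convex or concave function has?

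(c) Exactly how rough is it?

The answers involve two constants. The first is the constant $\alpha=0.8399\ldots$ of Shepp [15] and Walker [19], defined by $\alpha=(1-\alpha^2)\int_0^\infty e^{\alpha x-x^2/2}dx$. The second is the exponent $\theta$ in the probability that Brownian motion stays for a long time below $\alpha\sqrt t$. It is the root in $(0,\frac12)$ of
$$\sum_{k\ge0}\frac{(\sqrt2\,\alpha)^k}{k!}\,\Gamma\Big(\frac k2-\theta\Big)=0. \tag{1}$$
To two places the series is $-0.38$ at $0.22$ and $0.30$ at $0.24$, and $\theta\approx0.231$. We use only that $3/14<\theta<1/4$. Put
$$\beta=\tfrac32+\theta\approx1.731,\qquad r=2/\beta\approx1.155 .$$
Let $v'$ be the right derivative, whose existence we shall prove. Its $\rho$-variation on an interval is the supremum of $\sum|v'(p_{i+1})-v'(p_i)|^\rho$ over partitions. Its Hölder exponent at $p$ is
$$\eta(p)=\liminf_{p'\to p}\frac{\log|v'(p')-v'(p)|}{\log|p'-p|}.$$

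Theorems 1 and 2 hold for every $a<1$, and so cover the classical game. Theorem 1 gives a formula for the one-sided derivatives. It shows that $v$ has a countable dense set of corners, and that $v'$ has infinite $\rho$-variation on every interval when $1\le\rho<r$. Thus on no interval is $v$ a difference of convex functions. Theorem 2 shows that $\eta(p)<1$ almost everywhere, so that *$v'$ has a finite derivative almost nowhere*.

Theorem 3 answers (c) for almost every head start. The $\rho$-variation is then locally finite for all $\rho>r$, and $\eta=1/r$ almost everywhere. The set $\{\eta=\gamma\}$ has Hausdorff dimension $r\gamma$ for $0\le\gamma\le1/r$. These are the values found by Blumenthal and Getoor [2] and Jaffard [10] for the paths of a stable process of index $r$. For a specified head start, such as $a=0$, we obtain two-sided bounds on the variation index and the almost-everywhere exponent, but not their exact values.

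Optimal rules exist by the work of Chow and Robbins [4] and Dvoretzky [7]. Later work has dealt mainly with the stopping boundary for the fair coin [12], [6], [9], [18]. Numerical bounds for biased coins are in [13]. The result nearest to ours is that of Christensen and Fischer [5], who found a dense set of corners in the value as a function of the *starting position*. In that variable the value is convex, so its derivative has locally bounded variation and is differentiable almost everywhere. We know of no result on regularity in $p$ beyond Siegmund's.

The mechanism is as follows. As $p$ increases, the stopping boundary sweeps across the lattice of states. Each time it crosses a state belonging to toss $n$, the derivative jumps up by roughly $n^{-\beta}$. There are of order $n$ such states, so the jumps are not summable, and they are compensated by an infinite negative drift. The difficulty is to show that the jumps are well spread out, although the boundary is not known accurately enough to locate them. Section 2 estimates the increments of the boundary and Section 3 the jumps. Section 4 spreads the jumps by a lattice-point count, and Section 5 by averaging over $a$.

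## 2. The stopping boundary

Throughout, $p$ ranges over a nondegenerate compact interval $I\subset(0,1)$, and $a$ over a compact interval $A$ with $\max A<\min I$. The symbols $O$, $\lesssim$, $\asymp$ and the constants $c,C$ are uniform in $a$ and $p$. A bound $N^{x+}$ means $O(N^{x+\epsilon})$ for every $\epsilon>0$, and $h^{x-}$ is read in the same way for small $h$. We write $\|x\|$ for the distance from $x$ to the integers.

Let $q=1-p$, $\sigma^2=pq$, $S_n=H_n-np$, and
$$g(n,u)=u/n,\qquad V(n,u)=\sup_{t\ge0}Eg(n+t,u+S_t),\qquad \Pi\phi(n,u)=E\phi(n+1,u+S_1).$$
The following facts are known ([4], [7], [16]). The function $V=\max(g,\Pi V)$ is the limit of the values with finite horizon. It is nonnegative, convex and strictly increasing in $u$, and $V-g$ is nonincreasing in $u$. There are numbers $0<b(1)<b(2)<\cdots$, of order $\sqrt n$ for fixed $p$, such that $\Pi V-g$ has the sign of $b(n)-u$. A rule which continues below $b$ and stops above $b$ is finite and optimal, whatever it does on $b$.

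Put
$$B_p(n)=np+b(n),\qquad e(n,p)=b(n)-\alpha\sigma\sqrt n .$$

**LEMMA 1.** *If $\kappa=\max(p'/p,q'/q)$, then $V_{p'}(n,u)\le\kappa V_p(n,u/\kappa)$. Moreover $b(n)\lesssim\sqrt n$, and $B_p(n)$ is strictly increasing and Lipschitz in $p$, with*
$$\partial_pB_p(n)=n+O(\sqrt n)\quad\text{a.e.} \tag{2}$$

PROOF. Under $p'$ the step $S_1$ has mean zero and lies in $[-\kappa p,\kappa q]$. It is therefore smaller in convex order than $\kappa S_1$ under $p$. Backward induction gives the inequality, and hence $b_{p'}\le\kappa b_p$. So $b/p$ is nonincreasing and $b/q$ nondecreasing in $p$, which gives the uniform bound and (2). Finally, $n-B_p(n)=q(n-b/q)$ is positive, since stopping is strictly best when the reward is 1. Hence it is strictly decreasing. ∎

**DEFINITION.** Let $\pi_n$ be the inverse of $p\mapsto B_p(n)$ on $I$. The numbers $\pi_n(z)$, $z\in a+\mathbb Z$, are the *critical values of order $n$*.

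There are $O(n)$ of these, and for large $n$ they are spread through $I$ at spacing $\asymp1/n$.

We use two standard facts about the walk. First, for fixed $K$ and either sign,
$$P(\pm S_i\le K+Ki/\sqrt k\text{ for all }i\le k)\lesssim k^{-1/2},\qquad \max_jP(H_k=j)\lesssim k^{-1/2}. \tag{3}$$
For the first bound, let $Y_i$ be the gap below the line. Apply optional stopping to $1-\exp(-C(Y_i+1)/\sqrt k)$, whose drift is at most $-c/k$ while $0\le Y_i\le\sqrt k$.

Second, we use the *cycle lemma* (cf. [8]). If $k$ exchangeable variables are at most 1 and have sum $z>0$, then all partial sums are positive with probability at least $z/k$. Indeed, in the periodic extension, successive strict future minima of the partial sums differ by at most 1, so each period has at least $z$ of them. In particular
$$P(S_1,\dots,S_k<0,\ S_k\ge-\sqrt k)\gtrsim k^{-1/2}. \tag{4}$$

We next compare $V$ with the Brownian solution, as [6] and [9] do for the fair coin. Let $F(z)=(1-\alpha^2)\int_0^\infty e^{zx-x^2/2}dx$. It is strictly convex, with $F(\alpha)=\alpha$, $F'(\alpha)=1$ and $F''(\alpha)=2\alpha$. With $z=u/(\sigma\sqrt n)$ put
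$$U_0=\sigma n^{-1/2}F(z),\qquad U=U_0-\tfrac16\sigma^2(q-p)\,n\,\partial_u^3U_0+c_1\partial_uU_0=U_0+n^{-1}F_1(z),$$
where $c_1=c_1(p)$ is chosen so that $F_1(\alpha)=0$.

The function $U_0$ is annihilated by $\partial_n+\frac12\sigma^2\partial_u^2$, and $\partial_n^i\partial_u^jU_0=O(n^{-(1+2i+j)/2})$ in any region $u\le K\sqrt n$. The second term of $U$ cancels the third moment of the step in Taylor's formula. So in such a region
$$(\Pi-1)U=O(n^{-5/2}),\quad(\Pi-1)U_u=O(n^{-3}),\quad(\Pi-1)U_n=O(n^{-7/2}). \tag{5}$$
Put $D=U-g$ and $d=u-\alpha\sigma\sqrt n$. For bounded $d$, the product $n^{3/2}D$ is a smooth function of $d$ and $n^{-1/2}$, of the form
$$n^{3/2}D=(\alpha/\sigma)d^2+c_2d+n^{-1/2}(\text{a cubic in }d)+O(1/n). \tag{6}$$

**LEMMA 2.** *$e(n,p)=O(1)$, and $V=U+O(n^{-3/2})$ for $u\le b(n)$.*

PROOF. Let $x=\sqrt n\min(1,|z-\alpha|)$. For $z\le K$ we have $n^{3/2}D\ge cx^2-Cx$, which is bounded below. Start at a point with $d\le0$, and apply optional stopping to $U$, using (5). The optimal rule gives $V\le U+Cn^{-3/2}$. First passage to $d\ge0$, with (6), gives $V\ge U-Cn^{-3/2}$. It follows that $V>g$ when $-d$ is a large constant and $n$ is large. Hence $e\ge-C$.

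It also follows that $V-g\le Cn^{-3/2}$ for all $d\ge0$. Start at $d=2k$, with $n\ge k$, and let $t$ be the optimal number of further tosses. For $k$ steps the walk stays in $d\ge0$, where $g-\Pi g\ge cn^{-3/2}$. Stopping at $\min(t,k)$ gives
$$V-g\le(C-ck)\,n^{-3/2}P(t>k).$$
So $V=g$ at the starting point if $k>C/c$, and $e\le C$. In the remaining strip $0\le d\le e$, both $V-g$ and $D$ are $O(n^{-3/2})$. ∎

Now start the walk at $(n,b(n))$, and let $\tau$ be the first $i\ge1$ with $b(n)+S_i>b(n+i)$. The walk stops *near the boundary*, by which we mean within a bounded distance of it. For a function $\phi(m,u)$ put
$$L\phi=E\phi(n+\tau,b(n)+S_\tau)-\phi(n,b(n)).$$
By Lemma 2, (3) and (4),
$$P(\tau>i)\lesssim\min(i,n)^{-1/2},\qquad P(\tau>n)\gtrsim n^{-1/2},\qquad E\min(1,\tau/n)\lesssim n^{-1/2}. \tag{7}$$
Stopping and continuing are equally good at the start, so $Lg=0$. From (5) and (7),
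$$-L[1/m]\asymp n^{-3/2},\quad LD=LU=O(n^{-2}),\quad LU_u=O(n^{-5/2}),\quad LU_m=O(n^{-3}). \tag{8}$$
If $\nu\le1$ and $\phi=O(m^{-3/2})$ near the boundary, as holds for $D$ and $D_u$, then (7) also gives
$$L[(m^\nu-n^\nu)\phi]=O(n^{\nu-2}). \tag{9}$$
Therefore the quantity
$$\mathcal E_n=n^{-1/2}+\sum_{\nu\in\{-1/2,\,1\}}n^{2-\nu}\,\big|L[(m^\nu-n^\nu)D_u]\big|$$
is bounded. In Section 4 we show that it is usually small.

**LEMMA 3.** *$|e(n+1,p)-e(n,p)|\lesssim(\mathcal E_n+\mathcal E_{n+1})/n$. In particular*
$$B_p(n+j)-B_p(n)=\Lambda_j(n,p)+O(j/n),\qquad \Lambda_j(n,p)=jp+\alpha\sigma(\sqrt{n+j}-\sqrt n). \tag{10}$$

PROOF. Let $\mu_m=\alpha\sigma/(2\sqrt m)$ and $\partial=\partial_m+\mu_n\partial_u$. By (6), near the boundary,
$$\partial D=-\frac3{2m}D+(\mu_n-\mu_m)D_u+O(m^{-3}).$$
Since $g=U-D$, (8) and (9) give $|L\partial g|\lesssim n^{-5/2}\mathcal E_n$.

Start at $(n\pm1,\ b(n)\pm\mu_n-x)$, where $x>0$, and make $\tau$ further tosses. The gain over stopping at once is $L[(u\pm\mu_n-x)/(m\pm1)]$. Near the boundary,
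$$\frac{u\pm\mu_n}{m\pm1}=g\pm\partial g+(\alpha\sigma m^{-5/2}-\mu_nm^{-2})+O(n^{-3}),$$
and $L$ of the term in parentheses is $O(n^{-3})$ by (7). The gain is thus at least $cxn^{-3/2}-Cn^{-5/2}\mathcal E_n$. This is positive when $x$ is a large multiple of $\mathcal E_n/n$. Hence $b(n\pm1)\ge b(n)\pm\mu_n-C\mathcal E_n/n$. Use the upper sign at $n$ and the lower sign at $n+1$. ∎

We note for later use that $\partial_p\Lambda_j=j(1+O(n^{-1/2}))$.

## 3. The derivative and its jumps

Let $X_n=a+H_n$ and $u_n=a+S_n$. Let $s^-$ be the first $n\ge1$ with $X_n\ge B_p(n)$, and let $s=s^+$ be the first with $X_n>B_p(n)$. Both are optimal. Put
$$G_p(n,x)=P_p(X_n=x,\ s^-\ge n).$$

**LEMMA 4.** (a) *$P(s\ge n)\lesssim n^{-\theta+}$ and $G_p(n,x)\lesssim n^{-1/2-\theta+}$.*

(b) *If $p$ is critical of order $n$, then $G_p(n,B_p(n))=n^{-1-\theta+o(1)}$, uniformly as $n\to\infty$.*

PROOF. Let $\theta(c)$ be the least Dirichlet eigenvalue of $-\frac12(\partial_z^2-z\partial_z)$ on $(-\infty,c)$. It is continuous in $c$. The eigenfunction expansion of the killed Ornstein–Uhlenbeck process gives the following (see [3], [17]). Standard Brownian motion stays below $c\sqrt t$ on $[1,T]$ with probability at most $T^{-\theta(c)}$. If started at time 1 in a fixed compact subset of $(-\infty,c)$, it stays below and ends in $\sqrt T J$ with probability $\gtrsim T^{-\theta(c)}$. Here $J\subset(-\infty,c)$ is any fixed interval and $T\ge2$.

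The function $\int_0^\infty(1-e^{zx-x^2/2})x^{-2\theta-1}dx$ solves the eigenvalue equation with eigenvalue $\theta$. It is decreasing, has polynomial growth at $-\infty$, and vanishes at $\alpha$ by (1). So $\theta(\alpha)=\theta$.

Let $k=\lceil n^\epsilon\rceil$. By Skorokhod embedding, the interpolated walk stays within $(k+i)^{1/3}$ of $\sigma$ times a Brownian motion at all times $i$, except with probability smaller than any power of $k$. Hence $P(s\ge n)\lesssim(n/k)^{-\theta(\alpha+\epsilon)}$.

For the bounds on $G$, divide the $n$ tosses into thirds. Surviving the first third costs $n^{-\theta+}$. Given the first and last thirds, the middle one must have a prescribed sum, which costs $n^{-1/2}$. If the path ends on the boundary, then the last third, read backwards, costs a further $n^{-1/2}$ by (3). This proves (a) and the upper bound in (b).

For the lower bound, choose $K$ with $b(i+1)-b(i)\le K/\sqrt n$ for $i\ge m=\lfloor n/2\rfloor$. A tail at the first toss makes $u_1<0$. By (4), with probability $\gtrsim k^{-1/2}$ the walk stays negative up to time $k$ and $u_k=O(\sqrt k)$. With conditional probability $\gtrsim(n/k)^{-\theta(\alpha-\epsilon)}$ it then stays below the boundary up to time $m$, with $-u_m/\sqrt n\in[K+1,K+2]$.

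From there it arrives at $u_n=b(n)$ with probability $\gtrsim n^{-1/2}$, by the local limit theorem. Given this, apply the cycle lemma to the last $n-m$ steps, reversed and each diminished by $K/\sqrt n$. Their sum is at least $\sqrt n$. So with probability $\gtrsim n^{-1/2}$ we have $u_{n-i}<b(n)-Ki/\sqrt n\le b(n-i)$ for $1\le i\le n-m$. Multiply these probabilities and let $\epsilon\to0$. ∎

Let $f_p(n,x)=p+V_p(n,x-np)$ be the value in the original scale. By Lemma 1 it is Lipschitz in $p$, uniformly for $|x|\lesssim n$. For $n\ge0$ put
$$\bar f_p(n,x)=pf_p(n+1,x+1)+qf_p(n+1,x),\qquad \nabla_p(n,x)=f_p(n+1,x+1)-f_p(n+1,x).$$
Then $v(p)=\bar f_p(0,a)$ and $0<\nabla_p\le1/(n+1)$.

**LEMMA 5.** *Start from $(n,x)$, and let $t\ge1$ be the number of tosses up to the first weak, or the first strict, crossing of $B_p$. Then*
$$\bar f_{p'}(n,x')\ge\bar f_p(n,x)+(x'-x)E_p\frac1{n+t}+(p'-p)E_p\sum_{i<t}\nabla_{p'}(n+i,x'+H_i), \tag{11}$$
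$$\sigma^2E_p\sum_{i<t}\nabla_p(n+i,x+H_i)=E_p\big[S_t\,g(n+t,x-np+S_t)\big]. \tag{12}$$

PROOF. The sums are integrable, because $P(t>i)$ decays like a power of $i$, as in Lemma 4. Under $P_p$ the process
$$f_{p'}(n+k,x'+H_k)+(p'-p)\sum_{i<k}\nabla_{p'}(n+i,x'+H_i),\qquad k\ge1,$$
is a supermartingale whose first term has mean $\bar f_{p'}(n,x')$. Stop it at $t$ and bound $f_{p'}$ below by the reward. This gives (11).

Next let $M_k=f_p(n+k,x+H_k)-p$, with $\bar f_p$ in place of $f_p$ at $k=0$. Up to time $t$ its increments are $\nabla_p$ times those of $S$. So $E(M_{t\wedge k}S_{t\wedge k})=\sigma^2E\sum_{i<t\wedge k}\nabla_p$. On $(t>k)$ we have $0\le M_k\lesssim k^{-1/2}$, so this event contributes $O(P(t>k)^{1/2})$ to the left side. Since $M_tS_t$ is bounded, (12) follows on letting $k\to\infty$. ∎

Put
$$\lambda(m,u)=\frac{u^2}{\sigma^2m}-\alpha^2,$$
which is $O(m^{-1/2})$ near the boundary. Take $x=B_p(n)$ and $t=\tau$. Since $Lg=0$, (12) says that $E\sum_{i<\tau}\nabla_p=L\lambda$. With $x'=B_{p'}(n)$, inequality (11) becomes
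$$(B_{p'}(n)-B_p(n))\,L[1/m]+(p'-p)L\lambda\le o(|p'-p|)\qquad(p'\to p). \tag{13}$$
Letting $p'\uparrow p$ and using (2) and (8), we find that $L\lambda\gtrsim n^{-1/2}$ for large $n$.

For $N=1,2,4,\dots$ define
$$W_N(p)=E_p[\lambda(s,u_s);\,N\le s<2N],\qquad \ell_n(p)=L[\lambda\,1_{(m<2N)}]\quad(N\le n<2N).$$
Then $|W_N|\lesssim N^{1-\beta+}$ and $|\ell_n|\lesssim N^{-1/2}$. Below, Var denotes total variation in $p\in I$.

**LEMMA 6.** (a) *As a function with values in $l^1$, $G_p(n,\cdot)$ has variation $\lesssim n^{1/2-\theta+}$.*

(b) *As measures on $I$,*
$$dW_N=\sum_{N\le n<2N}\ \sum_{z\in a+\mathbb Z}G_p(n,z)\,\ell_n(p)\,\delta_{\pi_n(z)}(dp)-R_N\,dp+dY_N,$$
*where $|R_N|\lesssim N^{1/2-\theta+}$, $\operatorname{Var}R_N\lesssim N^{1-\theta+}$ and $\operatorname{Var}Y_N\lesssim1$.*

PROOF. (a) Between critical values of order less than $n$, the rule before time $n$ does not change. The logarithmic derivative of the probability of a path is $S_n/\sigma^2$. So there the derivative has norm at most $\sigma^{-2}E(|S_n|;s\ge n)\lesssim n^{1/2-\theta+}$.

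At a critical value the rule changes from $s^-$ to $s^+$, and the jump has norm $P(s^-<n\le s^+)$. By Lemma 4 and (7), these jumps total at most a multiple of
$$\sum_{m<n}m\cdot m^{-1-\theta+}\min(m,n-m)^{-1/2}\lesssim n^{1/2-\theta+}. \tag{14}$$

(b) Split a jump of $W_N$ according to the value $n$ of $s^-$. The terms with $n\ge N$ are the atoms displayed. By (14), those with $n<N$ total $\lesssim N^{-1/2}N^{1/2-\theta+}\lesssim1$.

Between critical values, differentiate path by path. At the stopping time, $\lambda S_s=O(1)$, and the derivative of $\lambda(s,X_s-sp)$ is $-2\alpha\sqrt s/\sigma+O(1)$. So we may take $R_N=(2\alpha/\sigma)E(\sqrt s;\,N\le s<2N)$. This is a combination of the probabilities $P(s\ge n)$, $N\le n\le2N$, with smooth coefficients of total size $O(\sqrt N)$. Its bounds follow from Lemma 4 and (a). ∎

**THEOREM 1.** *Let $a<1$ be arbitrary, and let $p$ range over $(a^+,1)$.*

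(a) *$v$ is locally Lipschitz and has one-sided derivatives*
$$v'_\pm(p)=\frac1{pq}\Big\{E_p\frac{(a+H_{s^\pm}-ps^\pm)^2}{s^\pm}-a\,(v(p)-p)\Big\}.$$
*We have $v'_-\le v'_+$, with equality if and only if $P_p(s^-=s^+)=1$.*

(b) *At the critical values of order $n$ in a compact interval, $v'_+-v'_-\ge n^{-\beta-o(1)}$ uniformly as $n\to\infty$. The points where $v$ is not differentiable form a countable dense set.*

(c) *On every nondegenerate compact interval, the $\rho$-variation of $v'$ is infinite for $1\le\rho<r$ and finite for $\rho>1/(\beta-1)\approx1.368$.*

PROOF. (a) The Lipschitz property comes from that of $f_p$. Apply (11) with $n=0$ and $x=x'=a$, once as it stands and once with $p$ and $p'$ exchanged. As $p'\downarrow p$, the optimal rules for $p'$ agree with $s^+$ over an ever longer initial period. As $p'\uparrow p$, they agree with $s^-$. Lemma 4(a) controls the tails uniformly, so
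$$v'_\pm(p)=E_p\sum_{i<s^\pm}\nabla_p(i,X_i). \tag{15}$$
The same argument shows that $v'_\pm$ are the one-sided limits of $v'$. Now use (12) and $\nabla_p>0$.

(b) By (15), $v'_+-v'_-$ is the sum of $G_p(n,B_p(n))\,L\lambda$ over those $n$ for which $p$ is critical of order $n$. Apply Lemma 4(b) and $L\lambda\gtrsim n^{-1/2}$.

(c) The function $x^\rho$ is superadditive. So, even if some critical values coincide, the sum of the $\rho$th powers of the jumps is at least $\sum_{n\ge n_0}cn\cdot n^{-\rho\beta-o(1)}$. This diverges for $\rho<r$. On the other hand, by (a),
$$v'=\alpha^2-a(v-p)/\sigma^2+\sum_NW_N. \tag{16}$$
Lemma 6 gives $\operatorname{Var}W_N\lesssim N^{2-\beta+}$. Hence the $\rho$-variation of $W_N$ is $\lesssim(\sup|W_N|)^{\rho-1}\operatorname{Var}W_N\lesssim N^{1-\rho(\beta-1)+}$. Sum by Minkowski's inequality. ∎

## 4. Almost every coin

In this section $a$ is fixed and arbitrary. A jump of size $n^{-\beta}$ disturbs the difference quotients of $v'$ within distance $n^{-\beta}$. We shall show that almost every $p$ is infinitely often within about $n^{-7/4}$ of a critical value of order $n$. This suffices because $\theta<1/4$.

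Let $\Delta_Q(p)\ge1/Q$ be the longest gap left on the circle by $p,2p,\dots,Qp$ modulo 1. Fix a small $\epsilon>0$. Call $p$ *good* for $N$ if $\Delta_Q(p)\le N^\epsilon/Q$ for all $Q\le N^{1/4}$. For almost every $p$ we have $\Delta_Q(p)=O(Q^{\epsilon-1})$ ([11], Chapter 2, Section 3). So almost every $p$ is good for all large $N$.

**LEMMA 7.** *If $p$ is within $O(1/N)$ of a good number and $N\le n\le2N$, then $\mathcal E_n\lesssim N^{\epsilon-1/4}$.*

(Coupling and spatial averaging are used for a related purpose in [18].)

PROOF. Start from $(m,u)$ with $u\le b(m)$. Let $T$ be the time of the first strict crossing, and put
$$\xi(m,u)=ED_u(T,u+S_{T-m}),\qquad\zeta(m,u)=E(1/T).$$
Then $\xi=O(m^{-3/2})$, and $\xi=U_u-\zeta+O(m^{-2})$ by (5). Also $\zeta(m,\cdot)$ is a subgradient of $V(m,\cdot)$, and so is nondecreasing. We claim that
$$|\xi(m,u)|\lesssim m^{-3/2}\Delta_Q(p)\qquad\text{if }Q\le m^{1/4}\text{ and }b(m)-u\ge Q^2. \tag{17}$$

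We may suppose $Q$ large. Let $u'=u+k-ip$, where $1\le i\le Q$, $k$ is an integer and $|u'-u|\lesssim Q$. At time $m+i$ the walks from $(m,u)$ and $(m+i,u')$ differ by an integer which is $O(Q)$. Run them independently until they meet.

They fail to meet in $t$ steps with probability $O(Q/\sqrt t)$, so the meeting time, truncated at $Q^4$, has mean $O(Q^3)$. By Doob's inequality they meet before either has moved by $Q^2/2$, except with probability $O(1/Q)$. Therefore
$$\xi(m,u)=\xi(m+i,u')+O(m^{-3/2}/Q).$$
For $m'\ge m$, Lemma 3 gives $0\le b(m'+i)-b(m')\le C/Q$. Hence
$$\zeta(m,u'-C/Q)-Q/m^2\le\zeta(m+i,u')\le\zeta(m,u').$$

Given $u''\in[u-Q,u]$, we can choose $u'$ in $[u''-\Delta_Q,u'']$, and also in $[u''+C/Q,\,u''+C/Q+\Delta_Q]$. In both cases $U_u(m+i,u')=U_u(m,u'')+O(m^{-3/2}\Delta_Q)$. The two choices and the monotonicity of $\zeta$ give
$$\xi(m,u'')=\xi(m,u)+O(m^{-3/2}\Delta_Q).$$
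By Lemma 2, the integral of $\xi(m,\cdot)$ over $[u-Q,u]$ is $O(m^{-3/2})$. This proves (17).

Moving $p$ by $O(1/N)$ changes $\Delta_Q$ by $O(Q/N)$. So for $m\ge N$, at distance $y$ below the boundary,
$$|\xi|\lesssim N^\epsilon m^{-3/2}\min(1+y,\sqrt N)^{-1/2}.$$
Now start from $(n,b(n))$ and put $t'=\min(t+1,N)$. By (3) and (7), the event $(\tau>t)$ has probability $\lesssim t'^{-1/2}$, and its intersection with $(H_t=j)$ has probability $\lesssim1/t'$. Splitting at $y=\sqrt{t'}$, we get
$$\big|E[D_u(n+\tau,b(n)+S_\tau);\,\tau>t]\big|=\big|E[\xi(n+t,b(n)+S_t);\,\tau>t]\big|\lesssim N^\epsilon(n+t)^{-3/2}t'^{-3/4}.$$
Multiply the expectations by $(n+t+1)^\nu-(n+t)^\nu$ and sum over $t\ge0$. The result is $|L[(m^\nu-n^\nu)D_u]|\lesssim N^{\nu-9/4+\epsilon}$ for $\nu=-\frac12$ and $\nu=1$. ∎

Put $\delta=N^{\epsilon-3/4}$.

**LEMMA 8.** *Let $p$ and $p'$ be within $O(1/N)$ of the same good number. If $n,n'\in[N,2N]$ and $|n-n'|\le\sqrt N$, then $|e(n,p)-e(n',p')|\lesssim\delta$.*

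PROOF. Lemmas 3 and 7 take care of the change in $n$. For the change in $p$, note that
$$\lambda=\frac{2\alpha d}{\sigma\sqrt m}+\frac{d^2}{\sigma^2m},\qquad g=\frac{\alpha\sigma}{\sqrt m}+\frac dm .$$
By (6), for a suitable $c_3$, the function $m(\lambda-mD_u-c_3g)$ is a quadratic in $d$, up to $O(m^{-1/2})$. To the same accuracy, every quadratic is a combination of $m^{3/2}D$, $m^{3/2}D_u$ and 1. So near the boundary
$$\lambda=mD_u+c_3g+c_4\sqrt m\,D+c_5\sqrt m\,D_u+c_6/m+O(m^{-3/2}),$$
where the $c_i$ are continuous functions of $p$.

Apply $L$, and use (8), (9) and $LD_u=-L[1/m]+O(n^{-5/2})$. This gives
$$L\lambda=-(n+c_5\sqrt n)L[1/m]+O(\mathcal E_n/n).$$
Wherever $B_p(n)$ is differentiable, (13), used from both sides, gives $L\lambda=-L[1/m]\,\partial_pB_p(n)$. Hence $\partial_pb(n)=c_5\sqrt n+O(\sqrt n\,\mathcal E_n)$ a.e.

Divide by $\sqrt n$, integrate in $p$ and let $n\to\infty$. Since $\mathcal E_n$ is bounded and tends to zero a.e., Lemma 2 shows that $c_5=\alpha\,d\sigma/dp$. Thus $|\partial_pe|\lesssim\sqrt n\,\mathcal E_n$, and Lemma 7 completes the proof. ∎

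**LEMMA 9.** *Almost every $p\in I$ lies, for infinitely many $n$, within $O(n^{\epsilon-7/4})$ of a critical value of order $n$.*

PROOF. Fix an interval $J\subset I$. The constants below do not depend on $J$, although $N$ must be large in terms of $J$.

A *site* is a pair $(n,z)$, with $N\le n<2N$ and $z\in a+\mathbb Z$, such that $\pi_n(z)$ lies in $J$ and within $1/N$ of a good number. There are $\asymp|J|N$ sites for each $n$. Call the sites $(n,z)$ and $(n+j,z+l)$ *close* if $0\le j\le1/\delta$ and their critical values differ by at most $\delta/N$. We show that the number of close pairs is $\lesssim|J|N^2$.

For a close pair, with $p=\pi_n(z)$, we have by (2) and (10)
$$\Lambda_j(n,p)-l=e(n,p)-e(n+j,p)+O(\delta)=O(\delta+j/N). \tag{18}$$
If $j=0$ the sites coincide. If $1\le j\le\sqrt N$, then for each $n$ there are $O(1+j|J|)$ values of $l$, and for each of these $O(1+N\delta/j)$ values of $z$. These cases give $\lesssim|J|N^2$ pairs.

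Now fix $j$ with $\sqrt N<j\le1/\delta$. For each $l$ which occurs, and real $n\in[N,2N]$, let $p_l(n)$ solve $\Lambda_j(n,p)=l$. Put
$$Z_l(n)=np_l(n)+\alpha\sigma(p_l(n))\sqrt n=\frac{nl}j+\alpha\sigma(p_l(n))\Big(\sqrt n-\frac n{\sqrt{n+j}+\sqrt n}\Big).$$
Since $j=o(N)$, differentiation gives
$$p_l'=O(N^{-3/2}),\qquad Z_l'=l/j+O(N^{-1/2}),\qquad -Z_l''\asymp N^{-3/2}. \tag{19}$$
Cut $[N,2N)$ into stretches of length $\sqrt N$. A *class* consists of the close pairs with a given $l$ and with $n$ in a given stretch. If the stretch begins at $n_0$, call $\vartheta=Z_l'(n_0)$ the *slope* of the class.

By (18), $p=p_l(n)+O(1/N)$, so $p$ varies by $O(1/N)$ within a class. The mean value theorem gives
$$z-Z_l(n)=e(n,p)+\frac{n_0}j\big(\Lambda_j(n,p)-l\big)+O(N^{-1/2}).$$
Note that $N\delta/j\ge N^{-1/2}$. By Lemma 8 and the first equality in (18), the right side is constant on the class up to $O(N\delta/j)$. By (19), so is $z-\vartheta n$. Differences of the $z$'s are integers, and $N\delta/j\to0$. So the class has at most
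$$1+\#\{1\le i\le\sqrt N:\ \|i\vartheta\|\le CN\delta/j\} \tag{20}$$
members.

By (19), an interval of length $1/N$ contains the slopes of $O(j/\sqrt N)$ classes, and all the slopes are within $o(1)$ of $J$. Thus there are $\lesssim|J|j\sqrt N$ classes. For a given $i$, the condition in (20) confines $\vartheta$ to $O(1+i|J|)$ intervals of length $\asymp N\delta/(ij)\ge1/N$. It therefore holds for $\lesssim(|J|+1/i)N^{3/2}\delta$ classes. The sum of (20) over the classes is thus $\lesssim|J|(j\sqrt N+N^2\delta)$. Summing over $j\le1/\delta$ gives $\lesssim|J|N^2$, as asserted.

Finally, cut $[N,2N)$ into blocks of $\lfloor1/\delta\rfloor$ integers. Some full block has $\lesssim|J|N/\delta$ close pairs, and it has $\gtrsim|J|N/\delta$ sites. Cut $J$ into pieces of length $\delta/N$. By the Schwarz inequality, a fixed proportion of the pieces contain a critical value from this block. This holds for all large $N$, so the set in the lemma fills a fixed proportion of every $J$. By Lebesgue's density theorem it has full measure. ∎

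We use two simple remarks here and in the next section.

(i) *If $p$ is, for infinitely many $n$, within $O(n^{-c})$ of a critical value of order $n$, then $\eta(p)\le\beta/c$.* Indeed, one of the one-sided limits of $v'$ at the critical value differs from $v'(p)$ by at least half the jump. Now apply Theorem 1(b).

(ii) *If $v'$ has finite $\rho$-variation on $I$, then there $\eta\ge1/\rho$ a.e., and $\dim\{\eta\le\gamma\}\le\rho\gamma$.* Indeed, $|v'(p')-v'(p)|^\rho\le|M(p')-M(p)|$, where $M(p)$ is the $\rho$-variation up to $p$. The monotone function $M$ is differentiable a.e. By the Vitali covering lemma, the points with $M(p+x)-M(p-x)\ge x^c$ for arbitrarily small $x$ form a set of dimension at most $c$.

**THEOREM 2.** *For every $a<1$, and in particular for the classical game,*
$$0.731\approx\beta-1\le\eta(p)\le4\beta/7\approx0.989\qquad\text{for almost every }p\in(a^+,1).$$
*Hence the set on which $v'$ has a finite derivative has measure zero.*

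PROOF. The lower bound follows from Theorem 1(c) and (ii). The upper bound follows from Lemma 9 and (i). It is less than 1 because $\theta<1/4$. ∎

## 5. Almost every head start

By (2), the boundary moves with $p$ at different speeds at different times. Averaging over $a$ turns this into approximate pairwise independence of the jumps. This is a transversality argument, in the spirit of [14]. We first separate from the jumps the factor which remembers the beginning of the game.

Let $N$ be a large power of 2 and let $N\le n<2N$. With $m=n-N/2$, put
$$K_k(n,p)=P_p\big(H_m=k,\ \ H_i>B_p(n)-B_p(n-i)\text{ for }1\le i\le m\big).$$
If $z=B_p(n)\in a+\mathbb Z$, then by time reversal
$$G_p(n,z)=\sum_kG_p(N/2,z-k)K_k(n,p). \tag{21}$$
Let $\chi$ be a smooth function supported in the interior of $I$ and equal to 1 near a given compact interval $I_0$. Define the vector $w(n,p)$ by
$$w_k(n,p)=\chi(p)\,\ell_n(p)\,K_k(n,p).$$
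It does not depend on $a$. Cut $I$ into closed *cells* of length $\asymp1/N$.

**LEMMA 10.** *$\|w\|_\infty\lesssim N^{-3/2}$ and $\|w\|_1\lesssim N^{-1}$. The oscillations of $w(n,\cdot)$ on the cells, measured in $l^1$, have sum $\lesssim N^{-1/2+}$.*

PROOF. By (3), $\|K\|_1\lesssim N^{-1/2}$ and $\|K\|_\infty\lesssim N^{-1}$. Also $|\ell_n|\lesssim N^{-1/2}$. It remains to show that the oscillations of $K$, and those of $\ell_n$, have sum $\lesssim N^{0+}$. As $p$ moves in a cell, three things change.

*The measure.* The likelihood ratio of $2N$ tosses is $1+O(N^{-1/2+})$, outside an event of probability smaller than any power of $N$. The effect on $K$ or $\ell_n$ is $O(N^{-1+})$ per cell.

*The constraints.* The $i$th constraint in $K$ can change on a cell only if $B_p(n)-B_p(n-i)$ takes an integer value there. By (10) this happens on $O(i)$ cells. A path affected by such a change is near the boundary at steps 0 and $i$, and never passes it by more than $O(1)$. Divide the first $i$ steps into thirds, read the last third backwards, and apply (3) to these and to the remaining steps. Such paths have probability $\lesssim i^{-3/2}(m-i+1)^{-1/2}$. The total effect on $K$ is
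$$\lesssim\sum_{i\le m}i^{-1/2}(m-i+1)^{-1/2}\lesssim1.$$
Likewise, two versions of $\tau$ can first disagree at step $i$ on only $O(i)$ cells, and do so with probability $\lesssim i^{-3/2}$. The total effect on $\ell_n$ is $\lesssim N^{-1/2}\sum_{i\le N}i^{-1/2}\lesssim1$.

*The integrand in $\ell_n$.* For a given path, $b(n)+S_i$ moves by $O(N^{-1/2}+i/N)$. So $\lambda$ moves by $O(N^{-1}+iN^{-3/2})$. By (7) the effect is $O(1/N)$ per cell. ∎

Let $\psi=1_{(0,1]}-1_{(-1,0]}$. For real $x$ and $p$ put
$$\Xi(x,p)=\sum_{N\le n<2N}\sum_kw_k\big(n,\pi_n(x+k)\big)\,\psi\Big(\frac{\pi_n(x+k)-p}h\Big),$$
omitting terms in which $\pi_n$ is undefined.

**LEMMA 11.** *If $h$ is small and $N\le h^{-6/5}$, then*
$$\iint|\Xi|\,dx\,dp\lesssim Nh,\qquad\iint\Xi^2\,dx\,dp\lesssim N^{0+}\big(N^{-1/2}h+Nh^2+N^2h^3\big).$$

PROOF. The first bound follows from $\|w\|_1\lesssim1/N$. For the second, let $\Psi$ be the autocorrelation of $\psi$. It is bounded, vanishes outside $[-2,2]$, and has integral zero. Expanding the square gives
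$$\iint\Xi^2=h\sum_{n,n'}\sum_l\int\omega_l(z)\,\Psi(\phi_l(z)/h)\,dz, \tag{22}$$
where
$$\phi_l(z)=\pi_n(z)-\pi_{n'}(z+l),\qquad\omega_l(z)=\sum_kw_k(n,\pi_n(z))\,w_{k+l}(n',\pi_{n'}(z+l))=O(N^{-5/2}).$$
By symmetry let $n'=n+j$ with $j\ge0$. Let $\Omega_l=\{z:|\phi_l(z)|\le2h\}$. By (10), for $z\in\Omega_l$ and $p=\pi_n(z)$,
$$|\Lambda_j(n,p)-l|\lesssim Nh+j/N. \tag{23}$$
Hence $\sum_l|\Omega_l|\lesssim N^2h+j$ if $j\ge1$, and $\sum_l|\Omega_l|\lesssim N^2h+N$ if $j=0$. For any constant $C_0$, the pairs with $j\le C_0\sqrt N$ therefore contribute $\lesssim h(N^{-1/2}+Nh)$ to (22).

Let $j>C_0\sqrt N$, with $C_0$ large. By (2),
$$\phi_l'=\frac j{nn'}\big(1+O(\sqrt N/j)\big)\quad\text{a.e.}$$
So $\Omega_l$ is an interval of length $\lesssim N^2h/j$. Over such a length $\pi_n$ moves by $O(h\sqrt N)=o(1)$. Because of the cutoff $\chi$, either $\omega_l$ vanishes on $\Omega_l$, or $\phi_l$ maps $\Omega_l$ onto all of $[-2h,2h]$. Changing variables and using $\int\Psi=0$, we obtain
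$$\Big|\int\omega_l\,\Psi(\phi_l/h)\Big|\lesssim\frac{N^2h}j\Big(\operatorname{osc}_{\Omega_l}\omega_l+\frac{N^{-2}}j\Big).$$

By (23), only $O(j)$ of the $\Omega_l$ are nonempty. Also each cell meets $O(1+Nh)$ of the intervals $\pi_n(\Omega_l)$, and the same holds for the intervals $\pi_{n'}(\Omega_l+l)$. Lemma 10 then gives
$$\sum_l\operatorname{osc}_{\Omega_l}\omega_l\lesssim N^{-3/2}(1+Nh)N^{-1/2+}.$$
So the pair $(n,n')$ contributes $\lesssim N^{0+}h^2(1+Nh)/j$ to (22). Sum over $n$ and $j$. ∎

Write $\Delta_h^2f(p)=f(p+h)-2f(p)+f(p-h)$.

**LEMMA 12.** *As $h\to0$,* $\displaystyle\int_A\int_{I_0}|\Delta_h^2v'|^r\,dp\,da\lesssim h^{1-}$.

PROOF. We use (16), in which the Lipschitz term is harmless. The terms with $N>h^{-6/5}$ have sum $\lesssim h^{6(\beta-1)/5-}\lesssim h^{1/r}$, because $\beta>12/7$. There are $O(\log(1/h))$ other terms, so it suffices to prove the bound for each $W_N$ with $N\le h^{-6/5}$.

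A function of variation $O(1)$ contributes $O(h)$. This disposes of bounded $N$, and of $Y_N$ in Lemma 6. For the rest, we have $\Delta_h^2W_N(p)=\int\psi((p'-p)/h)\,dW_N(p')$. From $12/7<\beta<7/4$ and $N\le h^{-6/5}$,
$$N^{7/2-2\beta}h^2+N^{9/2-2\beta}h^3\lesssim h^\beta. \tag{24}$$
The contribution of $R_N$ has squared $L^2$ norm $\lesssim h^3\sup|R_N|\operatorname{Var}R_N\lesssim N^{9/2-2\beta+}h^3\lesssim h^{\beta-}$. This is enough, since $r<2$ and $\beta r=2$.

In the contribution of the atoms, insert (21). Then replace $G(N/2,\cdot)$, evaluated at the critical value, by $G_p(N/2,\cdot)$. The result is
$$\Theta(a,p)=\sum_{x\in a+\mathbb Z}G_p(N/2,x)\,\Xi(x,p).$$
There are $O(N(1+Nh))$ atoms within $h$ of $p$, and $Nh\le N^{1/6}$. So the error is $\lesssim N^{-1/3}$ times the $l^1$ oscillation of $G(N/2,\cdot)$ on $[p-h,p+h]$. It is bounded, and by Lemma 6(a) its integral is $\lesssim hN^{1/6-\theta+}\lesssim h$. Hence its $r$th power has integral $O(h)$.

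Integration over $a$ turns the sum over $x$ into an integral. By Lemma 4, $G_p(N/2,x)\lesssim N^{-1/2-\theta+}$ and $\sum_xG_p(N/2,x)^2\lesssim N^{-1/2-2\theta+}$. Lemma 11, the Schwarz inequality and (24) give
$$\iint|\Theta|\lesssim N^{2-\beta}h^{1-},\qquad\iint\Theta^2\lesssim N^{2-2\beta}h^{1-}+h^{\beta-}.$$
If $N\ge h^{-1/2}$, the second bound is $O(h^{\beta-})$, which is enough. If $N<h^{-1/2}$, its first term dominates, and Hölder's inequality gives
$$\iint|\Theta|^r\le\Big(\iint|\Theta|\Big)^{2-r}\Big(\iint\Theta^2\Big)^{r-1}\lesssim N^{2-\beta r}h^{1-}=h^{1-}.\qquad∎$$

**LEMMA 13.** *For almost every $a$, almost every $p\in I$ lies, for infinitely many $n$, within $O(n^{-2}\log n)$ of a critical value of order $n$.*

PROOF. The assertion depends only on $a$ modulo 1, so let $(a,p)$ be uniform on $[0,1]\times I$. Put $t=N^{-1}\log N$, and let $Z$ count the $n\in[N,2N)$ with $\|B_p(n)-a\|\le t$. Then $EZ=2Nt$. The probability that both $n$ and $n+j$ are counted is the average over $p$ of
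$$\big(2t-\|B_p(n+j)-B_p(n)\|\big)^+ .$$
For $j>C_0\sqrt N$ this is $4t^2(1+O(\sqrt N/j))$ by (2). For $1\le j\le C_0\sqrt N$ it is $O(t(t+j/N))$ by (10). So $Z$ has variance $O(Nt)$, and $P(Z=0)\to0$. Hence almost surely $Z>0$ for infinitely many $N$. Now use (2) and Fubini's theorem. ∎

**THEOREM 3.** *For almost every $a<1$, the following hold on every nondegenerate compact subinterval of $(a^+,1)$.*

(a) *The $\rho$-variation of $v'$ is finite for $\rho>r$ and infinite for $1\le\rho<r$.*

(b) *$\eta(p)=1/r\approx0.866$ for almost every $p$.*

(c) *For every $\gamma\in[0,1/r]$, the set $\{p:\eta(p)=\gamma\}$ has Hausdorff dimension $r\gamma$.*

PROOF. It is enough to treat countably many rectangles $A\times I$, and we may shrink intervals slightly when convenient.

(a) By Theorem 1, only finiteness needs proof. We first show that $v'$ cannot decrease quickly. Let $p'>p$, and cut the sum (15) at $i=N$, with error $O(N^{-\theta+})$. The rule for $p'$ stops no earlier than the rule for $p$, and the summands are positive and Lipschitz in $p$. The two laws of $N$ tosses differ by at most $N(p'-p)$ in total variation. Taking $N\asymp(p'-p)^{-1/3}$, we get, for some $c>0$,
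$$v'(p')\ge v'(p)-C(p'-p)^c. \tag{25}$$

By Lemma 12 and the Borel–Cantelli lemma, for almost every $a$ we have $\|\Delta_h^2v'\|_{L^r}\lesssim h^{1/r-}$ for $h=2^{-k}$. Fix such an $a$; constants may now depend on it. Iterate the identity
$$2\big(f(p+h)-f(p)\big)=\big(f(p+2h)-f(p)\big)-\Delta_h^2f(p+h).$$
Since $1/r<1$, this gives the same bound for first differences.

Let $\varphi_k$ be the step function obtained by averaging $v'$ over dyadic intervals of length $2^{-k}$. By Jensen's inequality, the $r$th powers of its jumps have sum $O(2^{k\epsilon})$ for every $\epsilon>0$. The values of $\varphi_k-\varphi_{k-1}$ are, up to sign, halves of such jumps. So $\varphi_k-\varphi_{k-1}$, and hence $\varphi_k$, has $r$-variation $O(2^{k\epsilon})$.

On each dyadic interval take the running supremum of $v'$, and truncate it to lie between the values of $\varphi_k$ on the two neighbouring intervals. Call the result $\tilde\varphi_k$. By (25), $|\tilde\varphi_k-v'|\lesssim2^{-kc}$. On each interval, $\tilde\varphi_k-\varphi_k$ is monotone and is bounded by the adjacent jumps of $\varphi_k$. So $\tilde\varphi_k$ also has $r$-variation $O(2^{k\epsilon})$.

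For $\rho>r$, the $\rho$-variation of $\tilde\varphi_{k+1}-\tilde\varphi_k$ is therefore $O(2^{k\epsilon-kc(\rho-r)})$. Take $\epsilon$ small and sum by Minkowski's inequality.

(b) Combine (a) with remark (ii), and Lemma 13 with remark (i).

(c) The upper bound follows from (a) and (ii). The case $\gamma=1/r$ follows from (b), and $\eta=0$ at every corner. So let $0<\gamma<1/r$.

We use the mass transference principle of Beresnevich and Velani [1]. Let $\Phi$ be a dimension function such that $\Phi(x)/x$ increases to $\infty$ as $x\downarrow0$. Suppose that the intervals with centres $p_i$ and radii $\Phi(x_i)$, where $x_i\to0$, cover almost every point of an interval infinitely often. Then the points of that interval covered infinitely often by the intervals with radii $x_i$ form a set of infinite Hausdorff $\Phi$-measure.

Take $\Phi(x)=x^{r\gamma}\log^2x$. Give each critical value of order $n$ the radius $x=n^{-\beta/\gamma}$, so that $\Phi(x)\asymp n^{-2}\log^2n$. Lemma 13 supplies the hypothesis. By (i), the set $\{\eta\le\gamma\}$ has infinite $\Phi$-measure. The set $\{\eta<\gamma\}$ is a countable union of sets of dimension less than $r\gamma$, so it has $\Phi$-measure zero. Thus $\{\eta=\gamma\}$ has infinite $\Phi$-measure, and its dimension is at least $r\gamma$. ∎

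We do not know whether any head start is exceptional in Theorem 3. In particular, it remains open whether its conclusions hold at $a=0$.

## REFERENCES

[1] Beresnevich, V. and Velani, S. (2006). A mass transference principle and the Duffin–Schaeffer conjecture for Hausdorff measures. *Ann. of Math.* **164** 971–992.

[2] Blumenthal, R. M. and Getoor, R. K. (1960). Some theorems on stable processes. *Trans. Amer. Math. Soc.* **95** 263–273.

[3] Breiman, L. (1967). First exit times from a square root boundary. *Proc. Fifth Berkeley Symp. Math. Statist. Prob.* **2** (Part 2) 9–16.

[4] Chow, Y. S. and Robbins, H. (1965). On optimal stopping rules for $s_n/n$. *Illinois J. Math.* **9** 444–454.

[5] Christensen, S. and Fischer, S. (2020). Note on the (non-)smoothness of discrete time value functions in optimal stopping. *Electron. Commun. Probab.* **25**, no. 59.

[6] Christensen, S. and Fischer, S. (2022). On the $S_n/n$ problem. *J. Appl. Probab.* **59** 571–583.

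[7] Dvoretzky, A. (1967). Existence and properties of certain optimal stopping rules. *Proc. Fifth Berkeley Symp. Math. Statist. Prob.* **1** 441–452.

[8] Dvoretzky, A. and Motzkin, T. (1947). A problem of arrangements. *Duke Math. J.* **14** 305–313.

[9] Elton, J. H. (2025). Exact solution to the Chow–Robbins game for almost all $n$, by using a Catalan triangle. *Adv. Appl. Probab.* **57** 1206–1241.

[10] Jaffard, S. (1999). The multifractal nature of Lévy processes. *Probab. Theory Related Fields* **114** 207–227.

[11] Kuipers, L. and Niederreiter, H. (1974). *Uniform Distribution of Sequences*. Wiley, New York.

[12] Lai, T. L., Yao, Y.-C. and AitSahlia, F. (2007). Corrected random walk approximations to free boundary problems in optimal stopping. *Adv. Appl. Probab.* **39** 753–775.

[13] Mithal, A. (2018). Analysis of the Chow–Robbins game with biased coins. Course paper, Massachusetts Institute of Technology.

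[14] Peres, Y. and Solomyak, B. (1996). Absolute continuity of Bernoulli convolutions, a simple proof. *Math. Res. Lett.* **3** 231–239.

[15] Shepp, L. A. (1969). Explicit solutions to some problems of optimal stopping. *Ann. Math. Statist.* **40** 993–1010.

[16] Siegmund, D. O. (1967). Some problems in the theory of optimal stopping rules. *Ann. Math. Statist.* **38** 1627–1640.

[17] Uchiyama, K. (1980). Brownian first exit from and sojourn over one sided moving boundary and application. *Z. Wahrscheinlichkeitstheorie* **54** 75–116.

[18] Vecer, J. (2026). An $O(n^{-1/2})$ remainder for the Chow–Robbins stopping boundary. arXiv:2611.31574.

[19] Walker, L. H. (1969). Regarding stopping rules for Brownian motion and random walks. *Bull. Amer. Math. Soc.* **75** 46–50.
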